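# Quasinormal descriptions of feasible sets and the flatness of the normal bundle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relaxed quasinormality (RQN) guarantees bounded dual sequences in the safeguarded augmented Lagrangian method, a property previously known under quasinormality. We ask whether the relaxation covers new feasible sets or only new ways of writing old ones, allowing the constraints to be replaced by any finite system of $C^1$ constraints in the same variables. We exhibit five quadratic inequalities in $\mathbb R^4$ that satisfy RQN and whose feasible set has no quasinormal description, even locally. For a compact connected smooth submanifold without boundary, we show that the existence of a description is decided by the normal bundle. A pseudonormal description exists if and only if this bundle is flat. A quasinormal description always exists, but one that uses only equalities, or only analytic constraints when the submanifold is analytic, exists if and only if the bundle is trivial. RQN meets none of these obstructions. For instance, the rank-one orthogonal projectors of order $q\ge2$ have a pseudonormal description exactly when $q\le12$ or $q=16$, and an analytic quasinormal one exactly when $q\in\{2,4,8\}$.

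## 1 Introduction

A constraint qualification is a property of the functions that describe a feasible set. Its failure may be the fault of the model: the equations $x=0$, $x^2=0$ violate the quasinormality condition (QN) of Hestenes [11], and deleting the second one repairs them. The failure may also be forced by the set itself. This paper is about telling the two situations apart.

The question arises from the work of Andreani, Haeser, Schuverdt and Secchin [5]. Dual augmented Lagrangian sequences were known to be bounded under QN [3]. In [5] this is extended to relaxed quasinormality (RQN), which is implied both by QN and by the constant rank of the subspace component condition (CRSC [6]). It was later shown that, for constraints with locally Lipschitz gradients, RQN is equivalent to the local error bound and is the weakest condition that gives such boundedness [4]; see [15] for composite problems. Tolerance to redundant constraints is a main motivation in [5], and the equations above are the example given there of a system that satisfies RQN but not QN. So one may ask: *does every feasible set that satisfies RQN become quasinormal when it is described properly?*

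For constant rank conditions the analogous question has a positive local answer. Deleting constraints and turning inequalities into equalities yields the Mangasarian-Fromovitz condition (MFCQ) near a given point [6, 17]. Andreani, da Rosa and Secchin [2] study such reductions for arbitrary constraint qualifications, and theirs is the closest work to ours. Those reductions are local and keep the given functions, whereas we allow any new functions and also consider the whole feasible set at once. On the topological side, it is classical that a submanifold can be described near itself by equations with linearly independent gradients (LICQ) exactly when its normal bundle is trivial; see [12]. We know of no corresponding results for QN or for the pseudonormality condition (PN) of Bertsekas and Ozdaglar [8].

We answer the question negatively by characterizing the quasinormal members of a family of sets with polyhedral cusps. We then treat compact connected smooth submanifolds without boundary, where the answer depends on the kind of constraints allowed:

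| Kind of description | It exists if and only if |
|---|---|
| QN, equalities only | the normal bundle is trivial |
| QN, analytic constraints (analytic submanifold) | the normal bundle is trivial |
| PN | the normal bundle is flat |
| QN | always |
| RQN, equalities only (analytic if the submanifold is) | always |

Section 2 collects definitions and three lemmas. Section 3 contains the results on PN and QN. Section 4 counts the constraints needed under RQN and works out the case of projection matrices. Section 5 compares the resulting classes of sets, and Section 6 concludes.

**Notation.** The norm is Euclidean, $z_+$ is the positive part of $z$, and $\operatorname{supp}z=\{j\mid z_j\ne0\}$. The columns of $\nabla g(x)$ are the gradients $\nabla g_j(x)$, and $g_J$ collects the components indexed by $J$. The set of active inequalities at a feasible $x$ is $\mathcal A(x)$. Vectors are *positively dependent* if some nontrivial nonnegative combination of them vanishes, and they *positively span* the set of their nonnegative combinations. Recall that finitely many vectors positively span their linear span if and only if a combination of them with all coefficients positive vanishes.

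## 2 Preliminaries

**Definition 1.** A *description* of $F\subseteq\mathbb R^n$ is a pair of $C^1$ maps $h\colon W\to\mathbb R^m$, $g\colon W\to\mathbb R^p$ on an open set $W\supseteq F$ such that
$$F=\{x\in W\mid h(x)=0,\ g(x)\le0\}.$$
For a constraint qualification X, it is an *X description* if X holds at every point of $F$.

Additional variables are not allowed. For compact $F$ and $C^1$ or $C^\infty$ data, one can always arrange $W=\mathbb R^n$ at the cost of one inequality that is never active. Indeed, take a smooth $\theta$ with compact support in $W$ and equal to $1$ near $F$, and use $\theta h=0$, $\theta g\le0$, $\theta\ge1/2$.

The conditions PN, QN, RQN and CRSC are unaffected when $h_i=0$ is replaced by $\pm h_i\le0$. We therefore state them for inequalities, and make this replacement in proofs when convenient. For $x\in F$ let
$$\Lambda_0(x)=\{\mu\ge0\mid\nabla g(x)\mu=0,\ \operatorname{supp}\mu\subseteq\mathcal A(x)\},$$
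and let $\mathcal A_-(x)$ be the union of the supports of the elements of $\Lambda_0(x)$.

**Definition 2** ([5, 6, 8, 11]). A point $\bar x\in F$ satisfies

1. *PN* if, for each $\mu\in\Lambda_0(\bar x)$, we have $\mu^Tg\le0$ near $\bar x$;
2. *QN* if there are no $0\ne\mu\in\Lambda_0(\bar x)$ and $x^k\to\bar x$ with $g_j(x^k)>0$ for all $k$ and all $j\in\operatorname{supp}\mu$;
3. *RQN* if there are no $\mu$ and $x^k$ as in item 2 that also satisfy $g_j(x^k)_+=o(\min_{i\in\operatorname{supp}\mu}g_i(x^k))$ for all $j\notin\operatorname{supp}\mu$;
4. *CRSC* if $\nabla g_{\mathcal A_-(\bar x)}(x)$ has constant rank for $x$ near $\bar x$.

We have MFCQ $\Rightarrow$ PN $\Rightarrow$ QN $\Rightarrow$ RQN. The first lemma is essentially contained in [4, 5]. We include a proof because our data are only $C^1$.

**Lemma 1.** *Let $\bar x\in F$.*

*(a) If $\operatorname{dist}(x,F)\le C\|g(x)_+\|$ for some $C$ and all $x$ near $\bar x$, then RQN holds at $\bar x$.*

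*(b) If RQN holds at $\bar x$, there are $\kappa>0$ and a neighbourhood $U$ of $\bar x$ such that every local minimizer $x\in F\cap U$ of a $C^1$ function $f$ on $F$ has a Lagrange multiplier $\mu$ with $\|\mu\|\le\kappa\|\nabla f(x)\|$.*

*Proof.* (a) Suppose that $\mu$ and $x^k$ violate RQN. Then $\mu^Tg(x^k)\ge c\|g(x^k)_+\|>0$ for some $c>0$ and all large $k$. Let $z^k$ be a nearest point to $x^k$ in $F$. Since $\nabla g(\bar x)\mu=0$,
$$\mu^Tg(x^k)\le\mu^T\big(g(x^k)-g(z^k)\big)=o(\|x^k-z^k\|)=o(\|g(x^k)_+\|),$$
a contradiction.

(b) There is $\kappa$ such that $\|g(z)_+\|\le\kappa\|\nabla g(z)g(z)_+\|$ on an open neighbourhood $U$ of $\bar x$. Otherwise $g(z^k)_+/\|g(z^k)_+\|$ would converge, along some $z^k\to\bar x$, to an element of $\Lambda_0(\bar x)$ that violates RQN with a tail of this sequence.

Given $x$ and $f$, let $z^\rho$ minimize $f(z)+\|z-x\|^2+\frac\rho2\|g(z)_+\|^2$ on a small closed ball around $x$. Then $z^\rho\to x$ as $\rho\to\infty$, and $\mu^\rho=\rho g(z^\rho)_+$ satisfies $\nabla g(z^\rho)\mu^\rho\to-\nabla f(x)$. Hence $\limsup\|\mu^\rho\|\le\kappa\|\nabla f(x)\|$, and any limit point of $\mu^\rho$ will do. $\square$

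The next lemma is a weak converse of the theorem in [7] that constant positive linear dependence implies QN.

**Lemma 2.** *Let QN hold at $\bar x$, and let $J\subseteq\mathcal A(\bar x)$ index positively dependent gradients at $\bar x$. Then these gradients are positively dependent at every $x$ near $\bar x$ with $g_J(x)=0$.*

*Proof.* Otherwise, Gordan's theorem gives $x^k\to\bar x$ and unit vectors $w^k$ with $g_J(x^k)=0$ and $\nabla g_j(x^k)^Tw^k>0$ for all $j\in J$. For suitable $t_k\downarrow0$, all constraints in $J$ are violated at $x^k+t_kw^k$, which contradicts QN. $\square$

Throughout, $M\subset\mathbb R^n$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $d\ge1$ and codimension $r=n-d\ge1$. Its normal space at $x$ is $N_xM$, and $P(x)$ is the orthogonal projector onto $N_xM$. On a tubular neighbourhood of $M$ the nearest point map $\pi$ is smooth, and it is analytic if $M$ is. We have $z-\pi(z)\in N_{\pi(z)}M$, and the derivative of $z-\pi(z)$ at $x\in M$ is $P(x)$.

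The normal bundle $NM$ is *trivial* if the normal spaces have bases that vary continuously over all of $M$. It is *flat* if it has continuous local trivializations whose transition matrices are locally constant. Equivalently, it is associated with a representation $\pi_1(M)\to GL_r(\mathbb R)$; see [18]. Flatness does not refer to the connection induced by the Euclidean metric.

**Lemma 3.** *Let $g$ describe $M$. If some constraint qualification holds at $\bar x\in M$, then the active gradients at $\bar x$ positively span $N_{\bar x}M$. If RQN holds at $\bar x$, then already $\{\nabla g_j(\bar x)\}_{j\in\mathcal A(x)}$ positively spans $N_{\bar x}M$, for every $x\in M$ near $\bar x$.*

*Proof.* An active constraint attains its maximum over $M$, so its gradient is normal. For $v\in N_{\bar x}M$, the function $f(z)=-v^T(z-\pi(z))$ vanishes on $M$ and has gradient $-P(x)v$ at $x\in M$. The KKT conditions at $\bar x$ give the first claim.

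There are finitely many index sets. So for $x$ close to $\bar x$, the set $S=\mathcal A(x)$ is the active set along some sequence $x^k\to\bar x$ in $M$. By Lemma 1(b), $P(x^k)v=\nabla g_S(x^k)\mu^k$ with $\mu^k\ge0$ bounded. Passing to the limit gives the second claim. $\square$

## 3 Main results

We begin with a local obstruction. Let $a_1,\dots,a_p$ be $C^1$ maps from an open interval $I$ to $\mathbb R^r$. Assume that, for each $s\in I$, the polyhedron
$$Q(s)=\{y\mid a_j(s)^Ty\le1,\ j=1,\dots,p\}$$
is bounded and none of its inequalities is redundant. Shrinking it to a point produces the set
$$F=\{(y,s,t)\in\mathbb R^r\times I\times\mathbb R\mid g_j(y,s,t):=a_j(s)^Ty-t^2\le0,\ j=1,\dots,p\}.\tag{1}$$

**Theorem 1.** *The description (1) satisfies RQN at every feasible point. For $\bar x=(0,\bar s,0)$ with $\bar s\in I$, the following are equivalent:*

1. *for some open $U\ni\bar x$, some description of $F\cap U$ satisfies QN at $\bar x$;*
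2. *whenever $\{a_j(\bar s)\}_{j\in J}$ is positively dependent, so is $\{a_j(s)\}_{j\in J}$ for all $s$ near $\bar s$.*

*Proof.* As $Q(s)$ is bounded, $\gamma:=\max_ja_j(s)^Ty\ge c\|y\|$, with $c>0$ locally uniform in $s$. If $\gamma>t^2$, then $(t^2y/\gamma,s,t)$ is feasible and lies within $(\gamma-t^2)/c$ of $(y,s,t)$. So RQN holds by Lemma 1(a).

Assume item 2. Since $\nabla g_j(\bar x)=(a_j(\bar s),0,0)$, the support $J$ of a nonzero element of $\Lambda_0(\bar x)$ satisfies $\min_{j\in J}a_j(s)^Ty\le0$ for all $y$ and all $s$ near $\bar s$. Thus (1) itself satisfies QN at $\bar x$.

Now let $\tilde g=(\tilde g_1,\dots,\tilde g_{\tilde p})$ be a description as in item 1, and let $\kappa$ be given by Lemma 1(b). We show that $\tilde g$ reproduces every facet normal, with gradients bounded away from zero.

Fix $j$, and fix $s$ near $\bar s$. Choose $y\in Q(s)$ at which only the $j$-th inequality is active, and put $x_t=(t^2y,s,t)$ for small $t\ne0$. Near $x_t$ we have $F=\{g_j\le0\}$, and $\nabla g_j(x_t)\neq0$. Every $\tilde g_i$ that is active at $x_t$ attains its maximum over $F$ there, so its gradient is a nonnegative multiple of $\nabla g_j(x_t)$. Lemma 1(b) applied to $f=-g_j$ gives
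$$\nabla g_j(x_t)=\nabla\tilde g(x_t)\mu,\qquad\operatorname{supp}\mu\subseteq\{i\mid\tilde g_i(x_t)=0\},\qquad\|\mu\|\le\kappa\|\nabla g_j(x_t)\|.$$
Hence some active $\tilde g_i$ has $\|\nabla\tilde g_i(x_t)\|\ge c_0:=1/(\kappa\sqrt{\tilde p})$. Letting $t\to0$ along a subsequence, we find an index $i=i(j,s)$ such that
$$\tilde g_i(0,s,0)=0,\qquad\nabla\tilde g_i(0,s,0)\in\mathbb R_+(a_j(s),0,0),\qquad\|\nabla\tilde g_i(0,s,0)\|\ge c_0.\tag{2}$$

Suppose that item 2 fails for $J$ along $s_k\to\bar s$. Passing to a subsequence, $i(j,s_k)=i(j)$ is independent of $k$. Since $a_j(\bar s)\ne0$, relations (2) with $i=i(j)$ also hold at $\bar s$. The constraints $\tilde g_{i(j)}$, $j\in J$, are therefore active at $\bar x$ and at $(0,s_k,0)$, and their gradients are positively dependent at $\bar x$ but not at $(0,s_k,0)$. This contradicts Lemma 2. $\square$

**Example 1.** Consider the compact connected set of points $(u,v,s,t)\in\mathbb R^4$ such that
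$$u\le t^2,\qquad sv-u\le t^2,\qquad v\le t^2,\qquad-v\le t^2,\qquad s^2+t^2\le1.$$
The first four constraints are of the form (1) with $I=(-2,2)$. The full system satisfies a local error bound at each feasible point: first project $(s,t)$ onto the disc, and then rescale $(u,v)$ as in the proof above. So RQN holds everywhere. The vectors $a_1=(1,0)$ and $a_2=(-1,s)$ are positively dependent only for $s=0$. Consequently, no description of this set satisfies QN at the origin.

Near a point of a manifold there is always an LICQ description, so any obstruction for manifolds is global. Pseudonormality detects a precise one.

**Theorem 2.** *$M$ has a PN description if and only if $NM$ is flat. In that case the constraints can be taken $C^\infty$.*

*Proof.* Let $g$ be a PN description and fix $\bar x\in M$. We claim that $\bar x$ has an open neighbourhood $U_{\bar x}$ in $M$ such that, for $x\in U_{\bar x}$ and $S=\mathcal A(x)$,
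$$S\subseteq\mathcal A(\bar x),\qquad\ker\nabla g_S(\bar x)=\ker\nabla g_S(x).\tag{3}$$
By Lemma 3, for $x$ near $\bar x$ the columns of $\nabla g_S(\bar x)$ positively span $N_{\bar x}M$. So $\ker\nabla g_S(\bar x)$ contains a vector with positive entries, and hence has a basis of nonnegative vectors. Fix such a basis for each of the finitely many sets $S$ that occur. By PN, there is one open neighbourhood of $\bar x$ on which $\mu^Tg_S\le0$ for all these $S$ and all the basis vectors $\mu$.

If $x\in M$ lies in this neighbourhood and $\mathcal A(x)=S$, then $x$ is an unconstrained local maximizer of $\mu^Tg_S$. Thus $\nabla g_S(x)\mu=0$, which gives $\ker\nabla g_S(\bar x)\subseteq\ker\nabla g_S(x)$. Both kernels have dimension $|S|-r$ by Lemma 3, and (3) follows.

By (3), for $x\in U_{\bar x}$ there is a unique linear isomorphism
$$T_{x,\bar x}\colon N_{\bar x}M\to N_xM,\qquad T_{x,\bar x}\nabla g_j(\bar x)=\nabla g_j(x)\quad(j\in\mathcal A(x)).$$
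If $x\in U_{\bar x}$ and $x'\in U_{\bar x}\cap U_x$, then $\mathcal A(x')\subseteq\mathcal A(x)$. Evaluating on the spanning family $\{\nabla g_j(\bar x)\}_{j\in\mathcal A(x')}$ gives
$$T_{x',\bar x}=T_{x',x}\,T_{x,\bar x}.\tag{4}$$
Moreover, $T_{x',x}v\to v$ as $x'\to x$, for each $v\in N_xM$. Indeed, along a sequence with constant active set $S$, write $v=\nabla g_S(x)\mu$; then $T_{x',x}v=\nabla g_S(x')\mu\to v$.

By (4), $x\mapsto T_{x,\bar x}$ is therefore a continuous trivialization over $U_{\bar x}$. Again by (4), the transition map $x\mapsto T_{x,a}^{-1}T_{x,b}$ is locally constant on $U_a\cap U_b$. So $NM$ is flat.

Conversely, let $NM$ be flat. The locally constant transition matrices define a smooth bundle, and a continuous isomorphism from $NM$ to it can be approximated by a smooth one. So there are a finite open cover $\{U_a\}$ of $M$ and isomorphisms $L_a(x)\colon N_xM\to\mathbb R^r$, smooth in $x\in U_a$, with $L_aL_b^{-1}$ locally constant. Put
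$$u_a(z)=L_a(\pi(z))(z-\pi(z)).$$
Choose closed sets $C_a\subset U_a$ that cover $M$. On $M$, choose smooth functions $\phi_a\ge0$ with zero set $C_a$, and smooth functions $\chi_a$ supported in $U_a$ and equal to $1$ near $C_a$. On the tubular neighbourhood, impose
$$\pm\chi_a(\pi(z))\,u_{a,i}(z)-\phi_a(\pi(z))\le0\qquad\text{for all }a\text{ and }i=1,\dots,r.$$
Points of $M$ are feasible. If $z$ is feasible and $\pi(z)\in C_a$, then $u_a(z)=0$, so $z\in M$. Hence these constraints describe $M$.

Let $\bar x\in C_b$. The active constraints at $\bar x$ are those with $\bar x\in C_a$. Near $\bar x$, each of them has the form
$$g_j=\ell_j\circ u_b-\phi_{a(j)}\circ\pi$$
with a *fixed* linear form $\ell_j$. The function $\phi_{a(j)}\circ\pi$ has zero gradient at its minimizer $\bar x$, and $u_b$ has surjective derivative there. So $\mu\in\Lambda_0(\bar x)$ implies $\sum_j\mu_j\ell_j=0$, and then $\mu^Tg=-\sum_j\mu_j\,\phi_{a(j)}\circ\pi\le0$ near $\bar x$. $\square$

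In particular, a simply connected $M$ has a PN description only if it has an LICQ description.

Pseudonormality preserves the coefficients of the relations among the active gradients, while quasinormality only sees their supports. This difference removes the obstruction entirely. The idea of the proof is to switch off each constraint before it takes part in a degenerate relation. Encoding a vector bundle by finite configurations of vectors goes back at least to Gelfand and MacPherson [10].

**Theorem 3.** *Every $M$ has a QN description by $n+2d(d+1)+1$ inequalities of class $C^\infty$.*

*Proof.* Let $\ell=d(d+1)+1$ and $p=2\ell+n-1$. By Gale's lemma [9], there are $v_1,\dots,v_p\in\mathbb R^n$ such that
$$\text{for every }w\ne0,\text{ at least }\ell\text{ of the numbers }v_j^Tw\text{ are positive.}\tag{5}$$
By compactness of the unit sphere, (5) survives small perturbations of $v=(v_1,\dots,v_p)$.

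Call $S\subseteq\{1,\dots,p\}$ *free at* $x\in M$ if any $r$ or fewer of the vectors $P(x)v_j$, $j\in S$, are linearly independent. We claim that, for almost every $v$, at every $x\in M$ some set with at least $p-d$ elements is free.

Scan $j=1,\dots,p$, and discard $j$ when $P(x)v_j$ lies in the span of fewer than $r$ previously retained vectors. The retained set is free. If $d+1$ indices $j_0<\dots<j_d$ are discarded, then there are sets $J_i\subseteq\{1,\dots,j_i-1\}$ with $|J_i|<r$ such that, for $i=0,\dots,d$,
$$\{P(x)v_j\}_{j\in J_i}\text{ is linearly independent and its span contains }P(x)v_{j_i}.\tag{6}$$
Fix the indices $j_i$ and the sets $J_i$. Locally, the $i$-th condition in (6) consists of $r-|J_i|\ge1$ smooth equations in $(x,v)$. They involve no $v_j$ with $j>j_i$, and their derivative with respect to $v_{j_i}$ is surjective. By this triangular structure, (6) defines a submanifold of $M\times\mathbb R^{np}$ of codimension at least $d+1$. Its dimension is less than $np$, so its projection to $\mathbb R^{np}$ has measure zero. There are finitely many choices of the $j_i$ and $J_i$, and the claim follows.

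Fix $v$ that satisfies both (5) and the claim. Freeness is an open condition on $x$, and $M$ has covering dimension $d$. Hence there are a finite open cover $\{U_a\}$ of $M$, with no point in more than $d+1$ members, and sets $S_a$ with $|S_a|\ge p-d$ that are free at all points of $U_a$. Choose smooth functions $\phi_j\ge0$ on $M$ with
$$\{\phi_j>0\}=\bigcup_{a:\,j\notin S_a}U_a,$$
and on the tubular neighbourhood define
$$g_j(z)=v_j^T(z-\pi(z))-\phi_j(\pi(z)),\qquad j=1,\dots,p.$$

Every $x\in M$ is feasible, with $\mathcal A(x)=\bigcap_{a:\,x\in U_a}S_a$. This set is free at $x$ and omits at most $d(d+1)=\ell-1$ indices. If $z\notin M$, then (5) gives $j\in\mathcal A(\pi(z))$ with $g_j(z)=v_j^T(z-\pi(z))>0$. So $g$ describes $M$.

Finally, let $\bar x\in M$ and $0\ne\mu\in\Lambda_0(\bar x)$, with support $J$. For $j\in J$ we have $\nabla g_j(\bar x)=P(\bar x)v_j$. Freeness forces $|J|>r$, so these gradients span $N_{\bar x}M$. They span it positively, because $\mu_J$ has positive entries. Thus $\min_{j\in J}v_j^Tw<0$ for all unit $w\in N_{\bar x}M$. By compactness, the same holds for all unit $w\in N_xM$ when $x\in M$ is near $\bar x$. It follows that $\min_{j\in J}g_j(z)\le0$ for all $z$ near $\bar x$, and QN holds. $\square$

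This construction uses inequalities that are active on parts of $M$ and inactive elsewhere. The next result shows that for a nontrivial normal bundle such constraints cannot be avoided.

**Theorem 4.** *The following are equivalent:*

1. *$NM$ is trivial;*
2. *$M$ has a QN description by equalities only;*
3. *$M$ has a QN description in which each constraint either vanishes on all of $M$ or has a nowhere dense zero set in $M$.*

*If $M$ is analytic, they are also equivalent to the existence of a QN description by analytic constraints.*

*Proof.* If $NM$ is trivial, approximate a continuous normal frame uniformly on $M$ by polynomial vector fields $w_1,\dots,w_r$. The equations $w_i(\pi(z))^T(z-\pi(z))=0$ then form an LICQ description, which is analytic if $M$ is. Item 2 implies item 3, and so does an analytic QN description of an analytic $M$, by the identity theorem. It remains to deduce item 1 from item 3.

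Let $E$ index the inequalities that vanish on all of $M$. The points with $\mathcal A(x)=E$ are dense in $M$. By Lemma 3, the columns of $\nabla g_E(x)$ therefore positively span $N_xM$ at *every* $x\in M$. So
$$C(x)=\{\mu\ge0\mid\nabla g_E(x)\mu=0\}$$
is a pointed polyhedral cone of dimension $\sigma=|E|-r$.

For $J\subseteq E$, the set of points of $M$ at which $J$ indexes positively dependent gradients is closed. It is also open, by Lemma 2, so it is empty or equal to $M$. The supports of the elements of $C(x)$ are precisely the unions of minimal positively dependent sets. Hence the family of these supports does not depend on $x$.

At one point of $M$, take a chain of faces of $C(x)$ of dimensions $0,1,\dots,\sigma$. Their relative interior points have supports $\emptyset=J_0\subsetneq J_1\subsetneq\dots\subsetneq J_\sigma$. Pick $j_i\in J_i\setminus J_{i-1}$ and put $B=E\setminus\{j_1,\dots,j_\sigma\}$, so that $|B|=r$.

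At an arbitrary $x\in M$, choose $\mu^i\in C(x)$ with support $J_i$ for $i=1,\dots,\sigma$. The square matrix formed by the entries $j_1,\dots,j_\sigma$ of these vectors is triangular with positive diagonal. So the $\mu^i$ form a basis of $\ker\nabla g_E(x)$, and no nonzero vector of this kernel is supported in $B$. Thus $\{\nabla g_j(x)\}_{j\in B}$ is a basis of $N_xM$ for every $x$, and $NM$ is trivial. $\square$

## 4 Extensions

Under RQN the topology of $M$ restricts only the number of constraints. Let $e(M)$ be the least $m$ such that $NM$ is isomorphic to a subbundle of $M\times\mathbb R^m$. Clearly $r\le e(M)\le n$.

**Theorem 5.** *$M$ has an RQN description by $e(M)$ equalities, which are analytic if $M$ is. No description with fewer than $e(M)$ constraints satisfies a constraint qualification at every point of $M$.*

*Proof.* Take a continuous $e(M)\times n$ matrix $A(x)$ that is injective on $N_xM$ for each $x\in M$. By uniform approximation we may take it polynomial. Then $h(z)=A(\pi(z))(z-\pi(z))$ satisfies $\|h(z)\|\ge c\operatorname{dist}(z,M)$ for some $c>0$, and Lemma 1(a) applies.

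Conversely, if $(h,g)$ satisfies a constraint qualification everywhere, Lemma 3 shows that $w\mapsto(\nabla h(x)^Tw,\nabla g(x)^Tw)$ is injective on each $N_xM$. So $m+p\ge e(M)$. $\square$

We now apply these results to a feasible set that is common in matrix optimization. For $q\ge2$, let
$$V_q=\{X=X^T\in\mathbb R^{q\times q}\mid X^2=X,\ \operatorname{tr}X=1\}.\tag{7}$$
This is an analytic copy of the projective space $\mathbb{RP}^{q-1}$ in a space of dimension $n=q(q+1)/2$. Write $q=2^{4a+b}c$ with $c$ odd and $0\le b\le3$, and let $\varrho(q)=8a+2^b$ be the Radon-Hurwitz number.

**Theorem 6.** *The description (7) satisfies RQN at every point. Moreover:*

1. *$V_q$ has an analytic QN description if and only if $q\in\{2,4,8\}$;*
2. *$V_q$ has a PN description if and only if $q\le12$ or $q=16$;*
3. *the least number of constraints in an RQN description of $V_q$ is $n+1-\varrho(q)$.*

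*Proof.* In a basis that diagonalizes $X\in V_q$, the kernel of $H\mapsto XH+HX-H$ consists of the matrices with zero diagonal blocks. This is the tangent space of $V_q$. So the derivative of (7) is injective on normal spaces, which gives a local error bound and hence RQN.

Let $\gamma$ be the tautological line bundle and $\epsilon$ the trivial one. We use three classical facts.

- We have $TV_q\oplus\epsilon\cong q\gamma$, and stably isomorphic bundles of equal rank greater than $d=q-1$ are isomorphic [13].
- The bundle $a\gamma$ is stably trivial if and only if $a$ is divisible by $D_q=2^{\varphi(q-1)}$, where $\varphi(d)$ counts the integers $1\le i\le d$ with $i\equiv0,1,2,4\pmod 8$ [1].
- The maximal number of pointwise independent sections of $q\gamma$ is $\varrho(q)$. This follows from [1] and the equality of span and stable span for projective spaces [14, 16].

Note that $r=n-q+1>d$ and $NV_q\oplus q\gamma\cong(n+1)\epsilon$. The first values of $D_q$ are:

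| $q$ | 2 | 3, 4 | 5 to 8 | 9 | 10 | 11, 12 | 13 to 16 |
|---|---|---|---|---|---|---|---|
| $D_q$ | 2 | 4 | 8 | 16 | 32 | 64 | 128 |

For $q\ge17$ we have $D_q\ge2^{(q-2)/2}>n+1$.

The bundle $NV_q$ is trivial if and only if $D_q$ divides $q$, that is, $q\in\{2,4,8\}$. Theorem 4 gives item 1.

For $q\ge3$ the fundamental group is $\mathbb Z/2$, so the flat bundles of rank $r$ are $a\gamma\oplus(r-a)\epsilon$ with $0\le a\le r$. Therefore $NV_q$ is flat if and only if $D_q$ divides $q+a$ for such an $a$, that is, the interval $[q,n+1]$ contains a multiple of $D_q$. By the table, this holds for $q\le12$. For $q=13,14,15,16$ the value of $n+1$ is $92,106,121,137$, so it holds only for $q=16$ among these. It fails for $q\ge17$. Theorem 2 gives item 2.

Finally, let $r\le m\le n$. The bundle $NV_q$ embeds in $m\epsilon$ if and only if some bundle of rank $m-r$ is stably equivalent to $q\gamma$. This happens if and only if $q\gamma$ has $q-(m-r)=n+1-m$ pointwise independent sections. Theorem 5 gives item 3. $\square$

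Thus the boundedness theorem of [5] applies at every point of (7), while for $q\notin\{2,4,8\}$ no polynomial description of $V_q$ satisfies QN everywhere. For odd $q$, every RQN description needs at least as many constraints as there are variables.

## 5 Relationship between the classes of feasible sets

Let $\mathcal F_{\rm X}$ be the class of compact connected subsets of Euclidean spaces that have an X description. CRSC and QN are independent conditions [5], but the corresponding classes of sets turn out to be nested.

**Theorem 7.** $\ \mathcal F_{\rm MFCQ}=\mathcal F_{\rm CRSC}\subsetneq\mathcal F_{\rm PN}\subsetneq\mathcal F_{\rm QN}\subsetneq\mathcal F_{\rm RQN}$.

*Proof.* MFCQ implies CRSC. For the reverse inclusion, we repeat the local reduction of [6] (see also [2]) and check that it can be made uniformly along $F$.

Let $g$ be a CRSC description of $F$, let $\bar x\in F$, and put $E=\mathcal A_-(\bar x)$. Some $\nu\in\Lambda_0(\bar x)$ has support $E$. Let $B\subseteq E$ index any basis of the column space of $\nabla g_E(\bar x)$. By the constant rank theorem, $g_E=\Phi\circ g_B$ near $\bar x$, with $\Phi$ of class $C^1$ and $\Phi(0)=0$. Since $\nabla\Phi(0)\nu_E=0$ and $\nabla\Phi(0)^T$ is injective, only $w=0$ satisfies $\nabla\Phi(0)^Tw\le0$. Hence, near $\bar x$, the inequality $g_E(x)\le0$ is equivalent to $g_B(x)=0$. At such points,
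$$g_E(x)=0,\qquad\nabla g_E(x)=\nabla g_B(x)\nabla\Phi(0).\tag{8}$$
So, near $\bar x$, the set $F$ is described by
$$g_B=0,\qquad g_j\le0\quad(j\notin E).\tag{9}$$

This system satisfies MFCQ at $\bar x$. Otherwise, adding a large multiple of $\nu$ to a relation that violates MFCQ would give an element of $\Lambda_0(\bar x)$ whose support is not contained in $E$. MFCQ then also holds at feasible $x$ near $\bar x$. Together with (8), this shows that $\mathcal A_-(x)=E$ and $\ker\nabla g_E(x)=\ker\nabla\Phi(0)$ at these points.

Since $F$ is connected, $E$ and this kernel are the same at all points of $F$. One choice of $B$ therefore works everywhere, and (9) is an MFCQ description on a neighbourhood of $F$.

The remaining inclusions follow from the implications among the conditions. For $F=V_3$, Lemma 3 gives $\mathcal A_-(x)=\mathcal A(x)$, so (9) would trivialize the normal bundle. Hence $V_3\in\mathcal F_{\rm PN}\setminus\mathcal F_{\rm CRSC}$ by Theorems 4 and 6. Theorems 3 and 6 give $V_{13}\in\mathcal F_{\rm QN}\setminus\mathcal F_{\rm PN}$. The set in Example 1 belongs to $\mathcal F_{\rm RQN}\setminus\mathcal F_{\rm QN}$. $\square$

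## 6 Conclusions

On compact connected sets, CRSC reaches no set that MFCQ does not reach after a reformulation. In contrast, each of PN, QN and RQN enlarges the class of sets that can be described. In particular, the extension of dual boundedness from QN to RQN in [5] covers feasible sets that no reformulation in the same variables brings within the earlier theory. With analytic constraints, every compact connected analytic submanifold without boundary whose normal bundle is nontrivial is such a set.

Our characterizations cover manifolds and the family (1). We do not have an intrinsic description of $\mathcal F_{\rm QN}$ in general, and we do not claim that the number of constraints in Theorem 3 is optimal.
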